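Claude

*Autonomous unpublished manuscript*

Article

# Right Bregman Steps in the Parallel Hybrid Extragradient Method: An Exact Criterion for Smooth Finite-Dimensional Kernels, and Counterexamples

**Abstract:** Bokodisa, Jolaoso and Aphane state a parallel hybrid extragradient method in which the Bregman distance $D_f$ is minimized in its second argument. We determine which functions $f$ admit such right steps. Let $f$ be a $C^3$ function with positive definite Hessian and convex gradient range on an open convex subset of $\mathbb R^d$. Consider the method with standard cuts, on compact feasible sets, with a stepsize that is small in terms of $f$, the set and the Lipschitz-type constant. It converges to the Bregman projection onto the solution set for all consistent pseudomonotone systems if and only if every ball $\{y:D_f(p,y)\le r\}$ is convex. This condition is strictly weaker than the joint convexity of $D_f$ assumed in earlier work on right steps. For a differentiable strictly convex $f$ on a whole Banach space of dimension at least two, the underlying descent inequality forces $f$ to be quadratic. Finally, for every smooth integral kernel whose distance is not convex in its second argument, we construct one skew affine problem on which the non-hybrid iteration has a nonconvergent orbit for every sufficiently small stepsize.

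**Keywords:** pseudomonotone; equilibrium problem; extragradient method; right Bregman proximal step; Bregman ball; counterexample

**MSC:** 47J25; 49J40; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $g:C\times C\to\mathbb R$. The equilibrium problem asks for $p\in C$ such that
$$g(p,y)\ge0,\qquad\forall y\in C.\tag{1}$$
Its solution set is written $EP(g)$, and the fixed point set of a mapping $T$ is written $F(T)$.

Quoc et al. [2] adapted the extragradient method to (1). Hieu et al. [3] gave a parallel hybrid version for systems of equilibrium and fixed point problems. Eskandani et al. [4] treated such systems with the Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Their subproblems minimize $D_f(\cdot,x_n)$, and we call them *left steps*. The descent estimate for left steps needs a bound on the stepsize, but no shape condition on $f$ beyond convexity; see also [5].

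In 2021, Bokodisa et al. [1] stated a self-adaptive parallel hybrid method in reflexive Banach spaces. Their subproblems, Equations (19) and (47) of [1], have the arguments in the opposite order. With both programs posed over $C$, they take a point $x$ to
$$
y\in\operatorname*{argmin}_{w\in C}\{\lambda g(x,w)+D_f(x,w)\},\qquad
z\in\operatorname*{argmin}_{w\in C}\{\lambda g(y,w)+D_f(x,w)\}.\tag{2}
$$
We call these *right steps*. The analysis in [1] rests on the inequality $D_f(p,z)\le D_f(p,x)$ for $p\in EP(g)$. Its proof there uses the optimality condition of a left step, so the printed order may be a slip. It still raises a natural question: for which $f$ do right steps work?

Right steps have their own history. With the entropy, they give multiplicative algorithms such as those of Eggermont [6]. Byrne and Censor [7], Bauschke and Noll [8], and Bauschke et al. [9] proved convergence theorems for right projections and right proximal maps, assuming that $D_f$ is jointly convex. Bauschke and Borwein [10] characterized joint and separate convexity of $D_f$. It is also known that the sublevel sets of $D_f(p,\cdot)$ need not be convex [11]. Recently, Modrzyk et al. [12] used right steps in a proximal gradient method. To our knowledge, no necessary and sufficient condition for the convergence of extragradient methods with right steps has been given.

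We prove three results.

- For smooth kernels in finite dimensions and compact feasible sets, convexity of the sublevel sets of $D_f(p,\cdot)$ is the exact condition for the parallel hybrid method with small stepsizes (Theorem 1).
- If $f$ is differentiable and strictly convex on all of $E$, as in [1], and $\dim E\ge2$, then the descent inequality forces $f$ to be quadratic (Theorem 2).
- For smooth integral kernels, convergence of the non-hybrid iteration is decided by skew affine problems. When it fails, one fixed problem defeats all sufficiently small stepsizes (Theorem 3).

On the positive orthant in dimension at least two, the admissible power kernels run exactly from the entropy to the squared norm. These endpoints are the two functions tested numerically in [1]. Our results do not affect methods with left steps.

## 2. Preliminaries

Let $U\subset\mathbb R^d$ be open and convex. A *kernel* is a function $f\in C^3(U)$ whose Hessian $H=\nabla^2f$ is positive definite everywhere. For each compact convex $C\subset U$ there are $m_0,M_0>0$ with $2m_0I\preceq H\preceq2M_0I$ on $C$. Hence
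$$m_0\|x-y\|^2\le D_f(x,y)\le M_0\|x-y\|^2,\qquad x,y\in C.\tag{3}$$
Put $\phi_p=D_f(p,\cdot)$. Its sublevel sets in $U$ are the *right balls* of $f$. Differentiation gives
$$\nabla\phi_p(y)=H(y)(y-p),\qquad
\nabla^2\phi_p(y)[v,v]=H(y)[v,v]-\nabla^3f(y)[v,v,p-y].\tag{4}$$
We also use the three point identity
$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle.\tag{5}$$

A mapping $T:C\to C$ is *Bregman relatively nonexpansive* if $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$, and if $x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Write $\Delta(x,y,z)=g(x,z)-g(x,y)-g(y,z)$. We assume the following of all bifunctions.

- A1. $g(x,y)\ge0$ implies $g(y,x)\le0$.
- A2. For some $c>0$, $\Delta(x,y,z)\le c\,(D_f(y,x)+D_f(z,y))$ for all $x,y,z\in C$.
- A3. $g(x,x)=0$.
- A4. $g$ is continuous on $C\times C$.
- A5. $g(x,\cdot)$ is convex.

The programs (2) need not be convex. They have minimizers when $C$ is compact, and any choice of minimizers is allowed.

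**Lemma 1.** *If $\psi$ is convex and $y$ minimizes $\psi+\phi_x$ over $C$, then*
$$\psi(w)-\psi(y)\ge\langle H(y)(x-y),w-y\rangle,\qquad\forall w\in C.$$

**Proof.** Compare $y$ with $y+t(w-y)$, use the convexity of $\psi$, divide by $t$, and let $t\downarrow0$. $\square$

The next lemma uses the classical device of convexifying a function by an exponential; see [13].

**Lemma 2.** *For a kernel $f$, the following are equivalent.*

1. *All right balls are convex.*
2. *$\nabla^2\phi_p(y)[v,v]\ge0$ whenever $p,y\in U$ and $\langle\nabla\phi_p(y),v\rangle=0$.*
3. *For each compact convex $C\subset U$ there are $k,m_1>0$ such that $V_p=k^{-1}e^{k\phi_p}$ satisfies $\nabla^2V_p\succeq m_1I$ on $C$ for all $p\in C$.*

**Proof.** If 2 fails, then $t\mapsto\phi_p(y+tv)$ has a strict local maximum, so 1 fails. Also, 3 implies 1, since $V_p$ and $\phi_p$ have the same sublevel sets and $C$ is arbitrary.

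Assume 2. Let $\|v\|=1$ and $\langle\nabla\phi_p(y),v\rangle=0$. Choose $\varepsilon>0$ with $p'=p+\varepsilon(p-y)\in U$. By (4), $\langle\nabla\phi_{p'}(y),v\rangle=0$ and
$$(1+\varepsilon)\nabla^2\phi_p(y)[v,v]=\nabla^2\phi_{p'}(y)[v,v]+\varepsilon H(y)[v,v]>0.$$
Therefore the open sets
$$\{(p,y,v):\nabla^2\phi_p(y)[v,v]+k\langle\nabla\phi_p(y),v\rangle^2>0\},\qquad k\in\mathbb N,$$
increase and cover the compact set $C\times C\times\{\|v\|=1\}$. For some $k$, the displayed expression has a positive minimum $m_1$ on that set. Multiplying it by $e^{k\phi_p(y)}\ge1$ gives $\nabla^2V_p(y)[v,v]$. $\square$

## 3. Results

Let $f$ be a kernel for which $\nabla f(U)$ is convex. This holds for every Legendre kernel, and it makes Step 3 below meaningful. Let $C\subset U$ be compact and convex, let $g_1,\dots,g_N$ satisfy A1–A5 with a common constant $c$, and let $T_1,\dots,T_M:C\to C$ be Bregman relatively nonexpansive. Assume that
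$$Sol=\bigcap_iEP(g_i)\cap\bigcap_jF(T_j)\ne\emptyset,$$
and that $\alpha_n\in(0,1)$ with $\limsup\alpha_n<1$.

---

**Algorithm 1** Parallel hybrid extragradient method with right steps.

**Step 0.** Choose $x_0\in C$ and $\lambda>0$.

**Step 1.** For each $i$, obtain $y_n^i,z_n^i$ from (2) with $g=g_i$ and $x=x_n$.

**Step 2.** Let $\bar z_n$ be a point $z_n^i$ that maximizes $D_f(x_n,z_n^i)$.

**Step 3.** Define $u_n^j$ by $\nabla f(u_n^j)=\alpha_n\nabla f(\bar z_n)+(1-\alpha_n)\nabla f(T_j\bar z_n)$. Let $\bar u_n$ be a point $u_n^j$ that maximizes $D_f(x_n,u_n^j)$.

**Step 4.** Let $x_{n+1}$ minimize $D_f(\cdot,x_0)$ over $C\cap C_n\cap Q_n$, where
$$C_n=\{w:D_f(w,\bar u_n)\le D_f(w,x_n)\},\qquad Q_n=\{w:\langle\nabla f(x_n)-\nabla f(x_0),w-x_n\rangle\ge0\}.$$

---

This differs from Algorithm 1 of [1] in three respects.

- (i) The second program is posed over $C$. The half-space used in [1] comes from the optimality condition of a left step, and it need not contain $C$ after a right step. The counterexample in Theorem 1 does not depend on this choice.
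- (ii) We use the standard Bregman cut $Q_n$, as in [14], and keep the iterates in $C$.
- (iii) The stepsize is constant. If $\lambda_0c\le\mu$, where $\mu\in(0,1)$ is the parameter of the adaptive rule (23) of [1], then A2 shows that this rule always returns $\lambda_0$. Our negative results therefore apply to that rule too.

**Lemma 3.** *Let $f$ be any kernel with convex right balls, and let $C\subset U$ be compact and convex. There is $\kappa=\kappa(f,C)>0$ such that, whenever $g$ satisfies A1–A5, $\lambda c\le\kappa$, $x\in C$ and $p\in EP(g)$, the points (2) satisfy*
$$D_f(p,z)\le D_f(p,x)-\kappa\left(\|x-y\|^2+\|x-z\|^2\right).\tag{6}$$

**Proof.** Put $r=\|x-y\|$, $s=\|x-z\|$, $\varepsilon=\lambda c$ and $\Delta=\Delta(x,y,z)$. All implied constants depend only on $f$ and $C$. By A2 and (3),
$$\lambda\Delta\le3\varepsilon M_0(r^2+s^2).$$
Let $\Gamma=\langle\nabla\phi_p(z),x-z\rangle$. Lemma 2 gives
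$$V_p(x)-V_p(z)\ge e^{k\phi_p(z)}\Gamma+\tfrac12m_1s^2,\qquad1\le e^{k\phi_p(z)}=O(1).\tag{7}$$
By Lemma 1 at $z$, we have $\Gamma\ge\lambda(g(y,z)-g(y,p))$. By A1, $g(y,p)\le0$ and $g(z,p)\le0$. Hence
$$\Gamma\ge-\lambda\Delta(y,z,p)\ge-O(\varepsilon)\tag{8}$$
and
$$\Gamma\ge\lambda g(y,z)=\lambda\big(g(x,z)-g(x,y)\big)-\lambda\Delta.\tag{9}$$

Fix $\theta\in(0,1)$ with $M_0\theta^2\le m_0/2$. By (4), there is $\rho>0$ such that $\nabla^2\phi_x(w)\succeq m_0I$ whenever $x,w\in C$ and $\|w-x\|\le\rho$. We take $\varepsilon$ small and distinguish three cases.

*Case 1: $s\le\theta r$.* The minimality of $y$ and (9) give
$$\Gamma\ge D_f(x,y)-D_f(x,z)-\lambda\Delta\ge m_0r^2/4.$$

*Case 2: $s>\theta r$ and $\max\{r,s\}>\rho$.* Then $s>\theta\rho$. By (8), the right side of (7) is at least $m_1s^2/4$.

*Case 3: $s>\theta r$ and $r,s\le\rho$.* Apply Lemma 1 at $y$ with $w=z$, and at $z$ with $w=y$. Adding the results gives
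$$\lambda\Delta\ge\langle\nabla\phi_x(z)-\nabla\phi_x(y),z-y\rangle\ge m_0\|z-y\|^2.$$
Thus $\|z-y\|=O(\sqrt\varepsilon)\,s$. By (9) and Lemma 1,
$$\Gamma\ge\langle H(y)(x-y),z-y\rangle-\lambda\Delta\ge-O(\sqrt\varepsilon)\,s^2.$$
Again the right side of (7) is at least $m_1s^2/4$.

In every case, $V_p(x)-V_p(z)$ is at least a fixed positive multiple of $r^2+s^2$. The mean value theorem for the exponential gives (6). $\square$

We now show that the hypothesis of Lemma 3 cannot be weakened.

**Theorem 1.** *Let $f$ be a kernel on $U\subset\mathbb R^d$ with $\nabla f(U)$ convex. The following are equivalent.*

*(a) All right balls of $f$ are convex.*

*(b) For each compact convex $C\subset U$ there is $\kappa>0$ such that, for all data as above with $\lambda c\le\kappa$, Algorithm 1 is well defined and $x_n$ converges to the minimizer of $D_f(\cdot,x_0)$ over $Sol$.*

*If (a) fails, there is a set $C$ on which the conclusion of (b) fails for every $\lambda>0$, with $T_j=I$ and two monotone bifunctions satisfying $\Delta\equiv0$. Moreover, the first cut $C_0$ excludes a point of $Sol$.*

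**Proof.** Assume (a), and take $\kappa$ from Lemma 3. The argument is the usual one for hybrid methods [3,14]. The function $\phi_p\circ(\nabla f)^{-1}$ is convex, since it differs from the conjugate $f^*$ by an affine function. So, for $p\in Sol$,
$$D_f(p,u_n^j)\le D_f(p,\bar z_n)\le D_f(p,x_n)-\kappa\|x_n-\bar z_n\|^2.\tag{10}$$
Thus $Sol\subset C_n$. If $Sol\subset Q_n$, then $x_{n+1}$ exists, and its optimality condition gives $Sol\subset Q_{n+1}$. The algorithm is therefore well defined. By (5),
$$D_f(w,x_n)\le D_f(w,x_0)-D_f(x_n,x_0),\qquad w\in C\cap Q_n.\tag{11}$$
Taking $w=x_{n+1}$ shows that $D_f(x_n,x_0)$ is nondecreasing and that $D_f(x_{n+1},x_n)\to0$.

All generated points lie in the compact set $(\nabla f)^{-1}(\operatorname{conv}\nabla f(C))$, so estimates of the form (3) apply to them. Since $x_{n+1}\in C_n$, we obtain $x_n-\bar u_n\to0$, and hence $x_n-u_n^j\to0$ for all $j$. By (10), $x_n-\bar z_n\to0$, and hence $x_n-z_n^i\to0$ for all $i$. By (6), $x_n-y_n^i\to0$. Step 3 gives $T_j\bar z_n-\bar z_n\to0$.

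Let $\bar x$ be a cluster point of $\{x_n\}$. Then $\bar x\in F(T_j)$ for every $j$. Passing to the limit in Lemma 1 at $y_n^i$ gives $\bar x\in EP(g_i)$ for every $i$. Now (11) with $w=\bar x$ gives $x_n\to\bar x$. For any $w\in Sol$, it then gives $D_f(w,x_0)\ge D_f(\bar x,x_0)+D_f(w,\bar x)$. This proves (b).

Now suppose that (a) fails. By Lemma 2, there are $a,p\in U$ and a vector $v$ with $H(a)[v,v]=1$ such that the affine functions
$$\eta(w)=H(a)[v,w-a],\qquad\tau(w)=\nabla^3f(a)[v,v,w-a]$$
satisfy $\eta(p)=0$ and $\tau(p)>1$. Moving $p$ toward $a$, we may assume that $t:=\tau(p)\in(1,3/2)$. Let $C\subset U$ be any compact convex set with $p\in C$ and $a\in\operatorname{int}C$. For small $\delta>0$, put
$$\ell_1=\eta,\qquad\ell_2=\eta-\tfrac32\delta\Big(1-\frac\tau t\Big),\qquad g_i(x,y)=\frac{|\ell_i(y)|-|\ell_i(x)|}{\lambda},\qquad x_0=a+\delta v.$$
These bifunctions are monotone and have $\Delta\equiv0$, so A2 holds for every $c>0$. With $T_j=I$, we have
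$$Sol=C\cap\{\eta=0,\ \tau=t\}\ni p.$$
Both programs in (2) minimize $|\ell_i|+\phi_x$. All asymptotics below are for $\delta\to0$, uniformly in $w\in C$.

*One step.* Let $x=a+s\delta v+o(\delta)$, and let $z$ minimize $|\ell_i|+\phi_x$. The hyperplane $\ell_i=0$ passes within $O(\delta)$ of $x$, so the minimum is $O(\delta^2)$. Thus $z-x=O(\delta)$, and $z\in\operatorname{int}C$. Optimality gives
$$H(z)(x-z)=\beta\nabla\ell_i,$$
where $\beta$ is a subgradient of $|\cdot|$ at $\ell_i(z)$. Since $\beta=O(\delta)$, we must have $\ell_i(z)=0$. Since $\nabla\ell_i=H(a)v+O(\delta)$, we obtain $x-z=\beta v+O(\delta^2)$. Evaluating $\ell_i$ at $x$ gives
$$\beta=(s-s_i)\delta+o(\delta),\qquad s_1=0,\quad s_2=\tfrac32.$$
In particular, $D_f(x,z)=\frac12\beta^2+o(\delta^2)$. Taylor's formula and (4) give
$$D_f(w,x)-D_f(w,z)=-\beta\ell_i(w)+\tfrac12\beta^2(1-\tau(w))+o(\delta^2).\tag{12}$$

*The first cut.* At $x_0$ we have $s=1$, so Step 2 selects $i=1$. By (12), every $w\in C\cap C_0$ satisfies
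$$\ell_1(w)\le\tfrac12\delta(1-\tau(w))+o(\delta),\tag{13}$$
with equality on the bounding hyperplane of $C_0$. Since $t>1$, it follows that $p\notin C_0$.

We have $\bar z_0\in C_0$ and $x_0\notin C_0$. Hence $x_1-x_0=O(\delta)$, the point $x_1$ lies on that hyperplane, and
$$\nabla f(x_1)-\nabla f(x_0)=\sigma\big(\nabla f(\bar z_0)-\nabla f(x_0)\big),\qquad0<\sigma=O(1).$$
Consequently $Q_1=C_0$ and $x_1=x_0-\sigma\delta v+o(\delta)$. Equality in (13) gives $x_1=a+\frac12\delta v+o(\delta)$.

*The second cut.* At $x_1$ we have $s=\frac12$, so Step 2 selects $i=2$, with $\beta=-\delta+o(\delta)$. By (12), every $w\in C\cap C_1$ satisfies
$$-\ell_2(w)\le\tfrac12\delta(1-\tau(w))+o(\delta).\tag{14}$$
For $w\in C\cap C_1\cap Q_1$, (13) and (14) give $\eta(w)=O(\delta)$. Their sum gives $\frac32(1-\tau(w)/t)\le1-\tau(w)+o(1)$, that is,
$$\tau(w)\ge t'-o(1),\qquad t':=\frac t{3-2t}>t.$$

If $x_2$ is undefined for some small $\delta$, we are done. Otherwise, along a sequence $\delta\to0$, the points $x_2$ tend to some $w\in C$ with $\eta(w)=0$ and $\tau(w)\ge t'$. The point
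$$w'=a+\frac t{\tau(w)}(w-a)$$
lies in $Sol$, and $D_f(w',a)\le(t/t')D_f(w,a)<D_f(w,a)$. For small $\delta$ in this sequence, we get $D_f(x_2,x_0)>\min_{Sol}D_f(\cdot,x_0)$. By (11), $D_f(x_n,x_0)$ never decreases, so the conclusion of (b) fails. $\square$

In [1], $f$ is finite on the whole space. In that setting we need no second derivatives. Call $f$ *quadratic* if $D_f(\cdot,0)$ is a quadratic form. Consider the following property, which is the weakest form of the descent inequality for bifunctions $g(x,y)=\psi(y)-\psi(x)$.

**(F)** For every compact convex $C$ of dimension at most two, every $x\in C$ and every continuous convex $\psi:C\to\mathbb R$, some minimizer $z$ of $\psi+D_f(x,\cdot)$ over $C$ satisfies $D_f(p,z)\le D_f(p,x)$ for all $p\in\operatorname{argmin}_C\psi$.

**Theorem 2.** *Let $E$ be a real Banach space with $\dim E\ge2$, and let $f:E\to\mathbb R$ be continuous, strictly convex and Gâteaux differentiable. Then (F) holds if and only if $f$ is quadratic. If (F) holds and $f$ is totally convex at $0$, then $E$ is isomorphic to a Hilbert space.*

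**Proof.** If $f$ is quadratic, apply Lemma 3 in a plane containing $C$.

Conversely, assume (F). Restrict $f$ to a two-dimensional subspace, identified with $\mathbb R^2$. There $f$ is $C^1$. Fix $e\ne0$, a nonempty level set $\Sigma$ of the directional derivative $\partial_ef$, and points $a,x\in\Sigma$.

Let $I_R=a+[-R,R]e$. Apply (F) on $\operatorname{conv}(I_R\cup\{x\})$ with $\psi=k\operatorname{dist}(\cdot,I_R)$, and let $k\to\infty$ along a subsequence. We obtain a minimizer $z_R$ of $D_f(x,\cdot)$ over $I_R$ such that the affine function $p\mapsto D_f(p,x)-D_f(p,z_R)$ is nonnegative on $I_R$. Its value at $a$ is at most $D_f(a,x)$, so its slope satisfies
$$|\partial_ef(z_R)-\partial_ef(x)|\le D_f(a,x)/R.$$
Since $\partial_ef(x)=\partial_ef(a)$ and $\partial_ef$ is strictly increasing along $a+\mathbb Re$, we get $z_R\to a$ as $R\to\infty$. Hence $D_f(x,a)\le D_f(x,a+te)$ for all $t$. With $n_t=\nabla f(a+te)-\nabla f(a)$, identity (5) gives
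$$\langle n_t,x-a\rangle\le D_f(a,a+te)\le t\langle n_t,e\rangle,\qquad a,x\in\Sigma.\tag{15}$$

Each line parallel to $e$ meets $\Sigma$ at most once. Given three points of $\Sigma$, let $a$ be the one on the middle such line. The segment joining the other two contains a point $a+\sigma e$. By (15), $(\sigma-t)\langle n_t,e\rangle\le0$ for every $t$. Since $\langle n_t,e\rangle$ has the sign of $t$, this forces $\sigma=0$. Thus $\Sigma$ is contained in a line.

By the intermediate value theorem, every line parallel to $e$ and sufficiently close to a point of $\Sigma$ meets $\Sigma$. So $\Sigma$ is both open and closed in the line containing it, and it is the whole line. Distinct level lines are disjoint, hence parallel. Therefore $\partial_ef=\chi_e\circ\ell_e$, with $\ell_e$ linear and $\chi_e$ continuous and injective.

Apply this to a basis $e_1,e_2$ and to $e_3=e_1+e_2$. The forms $\ell_{e_1},\ell_{e_2}$ are independent because $\nabla f$ is injective. Using them as coordinates gives
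$$\chi_{e_1}(s)+\chi_{e_2}(t)=\chi_{e_3}(\alpha s+\beta t),\qquad\alpha\beta\ne0.$$
Then $\chi_{e_3}-\chi_{e_3}(0)$ is additive and continuous, so all three functions are affine. Thus $f$ is quadratic on every two-dimensional subspace. Hence $Q=D_f(\cdot,0)$ obeys the parallelogram law and is a quadratic form.

Finally, continuity bounds $Q$ above on the unit sphere, and total convexity at $0$ gives $\inf_{\|x\|=1}Q(x)>0$. So $\sqrt Q$ is an equivalent Hilbert norm. $\square$

**Corollary 1.** *Let $d\ge2$, and let $f$ be a nonquadratic Legendre kernel on all of $\mathbb R^d$. Then statement (b) of Theorem 1 fails. Moreover, for every $\lambda_0>0$, the conclusions of Lemmas 9 and 11 of [1] fail at $n=0$ for the algorithm as printed there.*

**Proof.** If all right balls were convex, Lemma 3 would give (F), contrary to Theorem 2. So the example of Theorem 1 applies, and we take $\lambda=\lambda_0$.

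The function $\phi_{x_0}$ increases along rays from $x_0$ and is strictly convex near $x_0$. Hence, for small $\delta$, the point $y_0^i$ is the unique minimizer of $|\ell_i|+\phi_{x_0}$ over the whole space. The half-space used in [1] contains $y_0^i$, so it also gives $z_0^i=y_0^i$. Thus the printed algorithm has the same first cut, and $D_f(p,z_0^1)>D_f(p,x_0)$. $\square$

The bifunctions in Theorem 1 depend on $\lambda$. One might hope that, for a single fixed and very regular problem, a small enough stepsize is always safe. We now refute this for the non-hybrid iteration
$$x_{n+1}=z_n,\qquad\text{with }y_n,z_n\text{ given by (2) at }x=x_n.\tag{16}$$
Following the familiar idea of averaging, we look for a rotating solution of the continuous dynamics along which the loss per step vanishes to second order, and continue it to $\lambda>0$.

Regard $\mathbb C^L$, $L\ge2$, as a real Euclidean space. Put
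$$\Lambda=\operatorname{diag}(1,\dots,L),\qquad R_\theta=e^{i\theta\Lambda},\qquad\mathbf 1=(1,\dots,1).$$
Call a function $\Phi$ *symmetric* if it and its domain are invariant under every $R_\theta$ and under complex conjugation. In polar coordinates $u_m=r_me^{i\vartheta_m}$, define on the set $\vartheta=0$
$$\mathcal E(r)=\nabla_r^2\Phi(r)[r,\Lambda^2r].$$
At the point $\mathbf 1$, define
$$\gamma=\nabla_r\Phi,\qquad P=(\partial_{\vartheta_j}\partial_{\vartheta_k}\Phi)_{2\le j,k\le L},\qquad
S=\begin{pmatrix}\nabla_r^2\Phi-\operatorname{diag}\gamma&\gamma\\ \nabla\mathcal E^{\mathsf T}&0\end{pmatrix}.$$
We need the conditions
$$\mathcal E(\mathbf 1)=0,\qquad\gamma_1\cdots\gamma_L\,\det P\,\det S\ne0.\tag{17}$$

**Lemma 4.** *Let $\Phi$ be a symmetric $C^\infty$ kernel whose domain contains $0$ and $\mathbf 1$, and assume (17). Let $C$ be a compact convex subset of the domain, invariant under every $R_\theta$, with $0,\mathbf 1\in\operatorname{int}C$. Put*
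$$(Bu)_m=-im\gamma_mu_m,\qquad g(u,w)=\langle Bu,w-u\rangle.$$
*Then $g$ satisfies A1–A5 and $EP(g)=\{0\}$. For every sufficiently small $\lambda>0$ there are $u_\lambda\in C$ and $\omega_\lambda\in\mathbb R$ such that (16), with kernel $\Phi$ and $x_0=u_\lambda$, has the unique orbit $x_n=R_{n\lambda\omega_\lambda}u_\lambda$. Moreover, $u_\lambda\to\mathbf 1$ as $\lambda\to0$.*

**Proof.** The operator $B$ is skew and invertible, and it commutes with $R_\theta$. We have $\Delta(x,y,z)=\langle B(x-y),z-y\rangle$, so A2 follows from (3). The other assumptions are immediate. A solution $u$ satisfies $\langle Bu,w\rangle\ge0$ for all $w\in C$, which forces $u=0$.

Write $H=\nabla^2\Phi$ and $\phi=D_\Phi(0,\cdot)$. For $u$ near $\mathbf 1$, all minimizers in (2) with $x=u$ lie within $O(\lambda)$ of $u$. They are therefore interior points and satisfy
$$H(y)(y-u)=-\lambda Bu,\qquad H(z)(z-u)=-\lambda By.$$
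By the implicit function theorem, these equations determine $y$ and $z$ uniquely and smoothly for $(u,\lambda)$ near $(\mathbf 1,0)$. Both points equal $u+\lambda\xi+O(\lambda^2)$, where $\xi=-H(u)^{-1}Bu$.

Define
$$W=\frac{\nabla\Phi(R_{-\lambda\omega}z)-\nabla\Phi(u)}\lambda,\qquad\Psi=\frac{\phi(u)-\phi(z)}{\lambda^2}.$$
The map $W$ extends smoothly to $\lambda=0$, with value $W^0=H(u)(\xi-i\omega\Lambda u)$. Symmetry gives $H(u)(i\Lambda u)=i\Lambda\nabla\Phi(u)$. Hence
$$e^{-i\vartheta_m}W^0_m=\frac{m\omega}{r_m}\,\partial_{\vartheta_m}\Phi+im\big(\gamma_mr_m-\omega\,\partial_{r_m}\Phi\big).\tag{18}$$

Next,
$$\langle\nabla\phi(z),u-z\rangle=\lambda\langle By,z\rangle=\lambda\langle By,z-y\rangle=O(\lambda^3).$$
So $\Psi$ also extends smoothly, with value $\Psi^0=\frac12\nabla^2\phi(u)[\xi,\xi]$. Differentiating $\phi(R_\theta u)=\phi(u)$ twice gives
$$\nabla^2\phi(u)[i\Lambda u,i\Lambda u]=H(u)[u,\Lambda^2u].$$
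Since $\xi=i\omega\Lambda u+H(u)^{-1}W^0$, on the set $\vartheta=0$ we have
$$\Psi^0=\tfrac12\omega^2\mathcal E(r)+\langle Z(r,\omega),W^0\rangle\tag{19}$$
for a smooth map $Z$.

Fix $\vartheta_1=0$. Consider the $2L$ equations
$$\operatorname{Im}(e^{-i\vartheta_m}W_m)=0\ \ (m\ge1),\qquad\operatorname{Re}(e^{-i\vartheta_m}W_m)=0\ \ (m\ge2),\qquad\Psi=0\tag{20}$$
in the $2L$ unknowns $r,\vartheta_2,\dots,\vartheta_L,\omega$. The function $\Phi$ is even in $\vartheta$, so all the real parts in (18) vanish identically on $\vartheta=0$. By (17)–(19), the point $u=\mathbf 1$, $\omega=1$ solves (20) at $\lambda=0$.

Let $(\dot r,\dot\vartheta,\dot\omega)$ be a null vector of the linearization at this point. The real parts give $P\dot\vartheta=0$, so $\dot\vartheta=0$. The derivative of the whole vector $W^0$ in this direction then vanishes. The imaginary parts and (19) give $S(\dot r,\dot\omega)=0$. Thus the linearization is invertible. For all small $\lambda$, system (20) has a solution $(u_\lambda,\omega_\lambda)$, which tends to $(\mathbf 1,1)$.

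It remains to recover the omitted component of $W$. Put $u=u_\lambda$ and $z'=R_{-\lambda\omega_\lambda}z$. By (20),
$$\phi(z')=\phi(u),\qquad\nabla\Phi(z')=\nabla\Phi(u)+\sigma e_1$$
for a small real $\sigma$, where $e_1$ is the first coordinate vector. Along $w(s)=(\nabla\Phi)^{-1}(\nabla\Phi(u)+se_1)$, we have $\frac d{ds}\phi(w(s))=\operatorname{Re}w_1(s)>0$ for small $s$. Hence $\sigma=0$, and $z=R_{\lambda\omega_\lambda}u$. The iteration commutes with the rotations, which gives the stated orbit. $\square$

Now let $I$ be an open interval, and let $h\in C^\infty(I)$ with $h''>0$. By (4), $D_h$ is convex in its second argument exactly when
$$h''(t)+(t-s)h'''(t)\ge0,\qquad\forall s,t\in I.\tag{21}$$
This test appears in [10].

A *profile* is a cosine polynomial $X(\theta)=a_0+\sum_{m=1}^La_m\cos m\theta$ with values in $I$. For $u\in\mathbb C^L$, put
$$X_u(\theta)=a_0+\sum_{m=1}^La_m\operatorname{Re}(u_me^{im\theta}),\qquad\Phi_X(u)=\frac1{2\pi}\int_0^{2\pi}h(X_u)\,d\theta.$$
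The function $\Phi_X$ is symmetric. Its domain, the set of $u$ for which $X_u$ takes values in $I$, is open and convex and contains $0$ and $\mathbf 1$.

**Lemma 5.** *If (21) fails, then for some $L$ a finite convex combination of functions $\Phi_X$ is a kernel satisfying (17).*

**Proof.** Let (21) fail at $(s_0,t_0)$. Then $h'''(t_0)\ne0$.

*Step 1. Both signs of $\mathcal E(\mathbf 1)$ occur.* For $\Phi=\Phi_X$, integration by parts gives
$$2\pi\,\mathcal E(\mathbf 1)=-\int_0^{2\pi}h''(X)(X-a_0)X''\,d\theta=\int_0^{2\pi}\big[h''(X)+(X-a_0)h'''(X)\big](X')^2\,d\theta.\tag{22}$$
This is positive for $X=t_0+\varepsilon\cos\theta$ with small $\varepsilon>0$.

For the other sign, take a smooth even periodic function with values between $s_0$ and $t_0$ that equals $t_0$ near $\theta=0$. Choose its mean $a_0$ so close to $s_0$ that $h''(t_0)+(t_0-a_0)h'''(t_0)<0$. Add $\varepsilon\zeta(\theta)\cos k\theta$, where $\zeta$ is a nonzero even bump supported where the function equals $t_0$, and $\varepsilon$ is small and fixed.

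As $k\to\infty$, the mean tends to $a_0$. The last integral in (22) tends to $-\infty$ on the support of $\zeta$ and stays bounded elsewhere. Fix a large $k$, and approximate in $C^1$ by a Fourier partial sum. This gives a profile with $\mathcal E(\mathbf 1)<0$, and it fixes $L\ge2$.

*Step 2. Available Taylor polynomials.* The quantities $\mathcal E(\mathbf 1),\gamma,P,S$ depend linearly on the third-order Taylor polynomial of $\Phi$ at $\mathbf 1$. Let $\mathcal J$ be the linear span of these polynomials for all the functions $\Phi_X$. It is finite-dimensional, hence closed.

For $X=t_0+\varepsilon\sum a_m\cos m\theta$, we have, locally in $C^3$,
$$\Phi_X=h(t_0)+\frac{\varepsilon^2h''(t_0)}4\sum_ma_m^2|u_m|^2+\frac{\varepsilon^3h'''(t_0)}8\sum_{j+k\le L}a_ja_ka_{j+k}\operatorname{Re}(u_ju_k\bar u_{j+k})+O(\varepsilon^4).$$
The coefficients of $\varepsilon^2$ and $\varepsilon^3$ belong to $\mathcal J$ for all $a_1,\dots,a_L$. Distinct unordered pairs $\{j,k\}$ give distinct monomials $a_ja_ka_{j+k}$. Hence $\mathcal J$ contains every $|u_m|^2$ and every $\operatorname{Re}(u_ju_k\bar u_{j+k})$.

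*Step 3. One member of $\mathcal J$ satisfies (17).* For positive numbers $\varepsilon_2,\dots,\varepsilon_L$, put
$$K=\sum_{m=2}^L\varepsilon_m\operatorname{Re}(u_1u_{m-1}\bar u_m),\qquad b=\nabla_rK(\mathbf 1),\qquad G=K-\sum_mb_m|u_m|^2.$$
Then $G\in\mathcal J$, and every $b_m$ is positive. For $\Phi=G$, we have $\gamma=-b$. The matrix $P$ represents the form $-\sum_m\varepsilon_m(\vartheta_{m-1}-\vartheta_m)^2$ with $\vartheta_1=0$, so it is invertible.

The upper left block of $S$ is $S_0=\nabla_r^2K(\mathbf 1)-\operatorname{diag}b$. The term $m=2$ contributes the invertible block
$$\varepsilon_2\begin{pmatrix}0&2\\2&-1\end{pmatrix}.$$
Adding the term $m\ge3$ changes the old entries by $O(\varepsilon_m)$. It also adds a row and a column of size $O(\varepsilon_m)$, with diagonal entry $-\varepsilon_m$. The new determinant is $-\varepsilon_m$ times the old one, plus $O(\varepsilon_m^2)$. Choosing the $\varepsilon_m$ successively small makes $S_0$ invertible.

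Euler's identity gives $\nabla_r^2K(\mathbf 1)\mathbf 1=2b$. Therefore
$$S_0\mathbf 1=-\gamma,\qquad\mathcal E(s\mathbf 1)=2(s^3-s^2)\sum_mm^2b_m.$$
So $\mathcal E(\mathbf 1)=0$ and $\langle\nabla\mathcal E(\mathbf 1),\mathbf 1\rangle\ne0$. If $S(\dot r,\dot\omega)=0$, the first block row gives $\dot r=\dot\omega\mathbf 1$, and the last row gives $\dot\omega=0$. Thus $G$ satisfies (17).

*Step 4. Positive weights.* Choose profiles $X^1,\dots,X^J$ for which the Taylor polynomials of the $\Phi_{X^j}$ span $\mathcal J$, and include both profiles from Step 1. For $\Phi=\sum_jw_j\Phi_{X^j}$, the equation $\mathcal E(\mathbf 1)=0$ defines a hyperplane of weights. By Step 1, this hyperplane meets the open positive orthant.

By Step 3, the polynomial $\gamma_1\cdots\gamma_L\det P\det S$ is not identically zero on the hyperplane. It is therefore nonzero at some point of the hyperplane with positive coordinates. Normalize that point so that $\sum_jw_j=1$. Since $\gamma_m\ne0$, each frequency $m$ occurs in some profile. Together with $h''>0$, this makes $\nabla^2\Phi$ positive definite. $\square$

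**Theorem 3.** *Let $h\in C^\infty(I)$ with $h''>0$. Let $f(x)=\int_0^1h(x(s))\,ds$ on the set $\mathcal U$ of functions in $L^\infty[0,1]$ whose essential range lies in $I$.*

*(a) Suppose that (21) holds. Let $C\subset\mathcal U$ be a finite-dimensional compact convex set, and let $g$ satisfy A1–A5 with $EP(g)\ne\emptyset$. For all sufficiently small $\lambda>0$, every orbit of (16) in $C$ converges to a point of $EP(g)$.*

*(b) Suppose that (21) fails. Then there are such a set $C$, a point $p\in C$ and a skew bilinear form $\Omega$ on $\operatorname{span}(C-p)$ such that $g(x,y)=\Omega(x-p,y-x)$ satisfies A1–A5 and $EP(g)=\{p\}$. For every sufficiently small $\lambda>0$, there is $x_0\in C$ whose orbit under (16) is unique and satisfies*
$$\|x_n-p\|_{L^1}=\|x_0-p\|_{L^1}\ge\rho,\qquad\forall n\ge0.$$
*The set $C$, the bifunction $g$ and the number $\rho>0$ do not depend on $\lambda$.*

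**Proof.** (a) The restriction of $f$ to $\mathcal U\cap\operatorname{aff}C$ is a kernel with convex right balls. Lemma 3 gives $x_n-y_n\to0$, so by Lemma 1 any cluster point $\bar x$ is a solution. By (6), $D_f(\bar x,x_n)$ is nonincreasing. Hence it tends to zero.

(b) Take $\Phi=\sum_jw_j\Phi_{X^j}$ from Lemma 5. Partition $[0,1]$ into intervals of lengths $w_j$, and identify each affinely with $[0,2\pi]$. Let $\iota(u)$ equal $X_u^j$ on the $j$th interval. The map $\iota$ is affine and injective, and $f\circ\iota=\Phi$, so it preserves Bregman distances.

Apply Lemma 4 to the convex hull of all rotations of two small closed balls centred at $0$ and $\mathbf 1$. Transport the resulting problem by $\iota$, with $p=\iota(0)$. The functions $\iota(R_\theta u)-p$ and $\iota(u)-p$ have the same distribution. Finally, $\iota(u_\lambda)\to\iota(\mathbf 1)\ne p$ as $\lambda\to0$. $\square$

## 4. Examples

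**Example 1 (the two test functions of [1] are extreme cases).** Let $d\ge2$ and $f(x)=\sum_kh(x_k)$ on $(0,\infty)^d$, where $h$ is $C^3$ and $h''>0$. If (21) holds, all right balls are convex. If it fails at $(s,t)$, then condition 2 of Lemma 2 fails at $p=(s,\dots,s)$, $y=(t,\dots,t)$ and $v=e_1-e_2$. Letting $s\to0$ and $s\to\infty$ in (21), we see that statement (b) of Theorem 1 holds exactly when
$$-1\le\frac{t\,h'''(t)}{h''(t)}\le0,\qquad\forall t>0.$$
The entropy $t\log t$ gives equality on the left, and $t^2/2$ gives equality on the right. For $h''(t)=t^{q-2}$, the exact range is $1\le q\le2$. In particular, the Burg entropy $-\log t$ is excluded.

**Example 2 (beyond joint convexity).** Let $f(x)=-\sqrt{1-\|x\|^2}$ on the open Euclidean unit ball. Then $\nabla f(U)=\mathbb R^d$ and
$$D_f(p,y)=\frac{1-\langle p,y\rangle}{\sqrt{1-\|y\|^2}}-\sqrt{1-\|p\|^2}.$$
Each nonempty right ball has the form $\{y:1-\langle p,y\rangle\le k\sqrt{1-\|y\|^2}\}$ with $k>0$, which is convex. So Theorem 1 gives convergence.

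On a diameter, however, the expression in (21) has the sign of $1+3t(t-s)/(1-t^2)$. This is negative for $t=3/4$ and $s$ near $1$. Thus $D_f$ is not even separately convex, and the hypotheses of [7–9] fail.

**Example 3 (power kernels).** Theorem 3(b) applies to $f(x)=\frac1q\|x\|_q^q$ on $L^q[0,1]$ for every $q>2$, with $C$ consisting of positive functions.

For integer $q\ge3$, the example can also be placed in $\mathbb R^d$, for some $d$, with $f(x)=\frac1q\sum_k|x_k|^q$. Indeed, $h(X_u^j)$ is then a trigonometric polynomial of degree at most $qL$. Its mean equals its average over $n=qL+1$ equally spaced angles. Use the values of $(w_j/n)^{1/q}X_u^j$ at those angles as coordinates.

## 5. Conclusions

For smooth finite-dimensional kernels with convex gradient range, and for compact feasible sets, the parallel hybrid method with small right steps works exactly when the right Bregman balls are convex. This class is strictly larger than the jointly convex class. Under the whole-space hypotheses of [1], the descent inequality in dimension at least two leaves only quadratic functions on spaces isomorphic to Hilbert spaces. For smooth integral kernels that violate (21), the non-hybrid iteration fails on a single skew affine problem for all sufficiently small stepsizes.

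Two limitations should be noted. The positive result needs a stepsize bound involving $f$, $C$ and $c$, so it is not parameter-free. In Theorem 3(b), the starting point depends on $\lambda$, and we do not claim that the rotating orbit is stable.
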